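\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,cite,enumitem}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\symm}{\mathbb{S}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\xavg}{x^{\mathrm{avg}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\intr}{int}
\DeclareMathOperator*{\argmin}{arg\,min}
\allowdisplaybreaks

\title{Sharp last-iterate rates of Bregman primal--dual methods\\
for self-dual semidefinite programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the iterates of the Bregman extragradient and primal--dual hybrid
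gradient methods with the log-determinant kernel, applied to the
exact-penalty formulation of a self-dual semidefinite program. The existing
rates for these methods concern averages. Assuming strict complementarity and
a unique optimal slack, we show that the iterates converge from every starting
point and that the truncation of the cone is active only finitely often. The
error is $O(k^{-1/4})$, the exact-penalty objective is $O(k^{-1/2})$, and both
exponents are sharp. A rank condition determines which problems are slow. For
the self-dual embedding of a standard-form problem with $m$ constraints and a
unique, strictly complementary solution of primal rank $p$, the objective is
$O(1/k)$ if $m=p(p+1)/2$. In every other case, for a small constant stepsize
$t$ and an open set of starting points, its decay exponent is $1/2+\Theta(t)$.
The iterates are then polynomially slower than their average. For a
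$2\times2$ example the exponent is exactly $1/2+t$.
\end{abstract}

\section{Introduction}
Bregman proximal methods with a logarithmic barrier kernel avoid the eigenvalue
decompositions that dominate the cost of Euclidean first-order methods for
semidefinite programs (SDPs). Jiang, Shao, and Vandenberghe~\cite{JSV:26}
recently gave a general recipe for using them: embed the problem in a self-dual
one, truncate the cone, and run the extragradient method (EG) or the
primal--dual hybrid gradient method (PDHG). They prove an $O((\log k)/k)$ rate
for the averaged iterates. Their stopping test, however, is formed from the
current iterate, and their tables show that the truncation was active in fewer
than 30 projections in every run. In this paper we ask whether the truncation
really stops acting, what the iterates do afterwards, and on which problems
they are better than their average.

We consider self-dual SDPs
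\begin{equation}\label{e-sd}
\begin{array}{ll}
\mbox{minimize} & -\ip{b}{x}\\
\mbox{subject to} & Ax-b\in K^*\\ & x\in K.
\end{array}
\end{equation}
The variable $x=(X,x_{\mathrm f})$ lies in $\E=\symm\times\reals^l$, where
$\symm$ is the space of symmetric $n\times n$ matrices with a given
block-diagonal structure and the trace inner product. The cones are
$K=\symm_+\times\reals^l$ and $K^*=\symm_+\times\{0\}$, and $A=-A^T$ is a
linear operator on $\E$. We call $s=Ax-b$ the \emph{slack} of $x$ and write $S$
for its matrix part.

\paragraph{Exact-penalty formulation}
The cone is truncated to $C=K\cap B$, where $B$ is a closed convex set with the
solutions in its interior, for example a halfspace combined with bounds on the
free variables. The exact-penalty objective of~\cite{JSV:26} is
\[
 q(x)=\max_{x'\in C}\ip{Ax-b}{x-x'}.
\]
It is nonnegative on $C$ and zero at the solutions. We use the kernel and
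distance
\[
 \phi(x)=-\log\det X+\tfrac12\|x_{\mathrm f}\|^2,\qquad
 d(x',x)=\phi(x')-\phi(x)-\ip{\nabla\phi(x)}{x'-x}.
\]
The distance $d(x^\star,x)$ is infinite if the solution $x^\star$ is on the
boundary of $K$. The usual proof of convergence of the iterates, by Fej\'er
monotonicity, is therefore not available.

\paragraph{A slow oscillation}
A heuristic calculation shows what to expect. Consider
\begin{equation}\label{e-example}
 \mbox{minimize}\quad X_{22}\qquad
 \mbox{subject to}\quad X_{11}=1,\quad \sqrt2X_{21}=0,\quad X\in\symm^2_+,
\end{equation}
with multipliers $w_1,w_2$. For small stepsizes the methods follow a flow in
which $Y=X^{-1}$ integrates the dual slack matrix and $-w$ integrates the
constraint residual. At a large time $T$ we have $Y_{22}\approx T$ and
$X_{21}\approx-Y_{21}/T$. Hence $\sqrt2\dot Y_{21}=-w_2$ and
$\dot w_2\approx\sqrt2Y_{21}/T$, so
\[
 T\ddot w_2+\dot w_2+w_2\approx0 .
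\]
This is Bessel's equation in the variable $2\sqrt T$. Its solutions oscillate
with amplitude $T^{-1/4}$, and the dual infeasibility is of order $w_2^2$. The
frequency tends to zero just fast enough that the numerical damping of EG and
PDHG changes the exponent without removing the oscillation.

\paragraph{Contributions}
The main contribution is a proof that this picture is accurate and typical.
Under strict complementarity and uniqueness of the optimal slack, we show that
both methods converge globally, that the truncation is eventually inactive, and
that $\|x_k-x^\star\|=O(k^{-1/4})$ and $q(x_k)=O(k^{-1/2})$. We identify a
linear operator $G$ that carries the oscillation. If $G=0$, then
$q(x_k)=O(1/k)$. If $G\neq0$, the solution is unique, and the stepsize $t$ is
small, the worst-case decay exponent of $q(x_k)$ lies between
$1/2+t\omega_{\min}^2$ and $1/2+t\omega_{\max}^2$, where $\omega_{\min}$ and
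$\omega_{\max}$ are the extreme nonzero singular values of $G$. For the
embedding of a standard-form SDP, $G=0$ holds exactly when Pataki's rank
bound~\cite{Pat:98} is tight.

The second contribution concerns averages. We determine the leading term of the
objective at the averaged iterate, and show that averaging only the last
$k^{3/4}$ iterates removes both the oscillation and the logarithmic factor.

\paragraph{Related work}
Ergodic rates for Bregman EG and PDHG are proved in
\cite{Nem:04,Tse:08,ChP:16} and extended to barrier kernels in~\cite{JSV:26}.
Classical results on convergence of the iterates \cite{Eck:93,SoS:00,JiV:22}
require a solution at which the kernel is finite. This is also the situation
for the entropy in matrix games \cite{WLZL:21,Ora:26}. The local rates
of~\cite{AIMM:24} assume a second-order sufficiency condition that a
skew-symmetric operator does not satisfy. For convex minimization with a
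barrier kernel, De Marchi, Malitsky, and Taylor~\cite{DMT:26} prove an
$O((\log k)/k)$ rate in function values and show that it is tight. Their
Lyapunov function, like ours, keeps the term
$\ip{\nabla\phi(x_k)}{x_k-x^\star}$ and drops the infinite constant
$\phi(x^\star)$.

For SDPs, Euclidean PDHG converges linearly near a sufficiently regular
solution~\cite{Jia:26}. Ding and Yang~\cite{DiY:26} obtain linear convergence
with a log-determinant kernel applied to $X+S$. That kernel is finite at a
strictly complementary solution, and their method includes a Euclidean
projection on the cone. The closest lower bound is due to Su,
Vlatakis-Gkaragkounis, and Xiong~\cite{SVX:26}. They construct a game with a
unique, strictly complementary equilibrium on which optimistic matrix
multiplicative weights has error $\Theta(1/k)$. The cause is an off-diagonal
entry of the mirror variable that tends to a nonzero constant while the
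diagonal grows linearly. In our setting the corresponding block oscillates with
growing amplitude. Golowich et al.~\cite{GPDO:20} show that the last iterate of
Euclidean EG is slower than the average, using instances that depend on the
number of iterations. The separation proved here holds on a fixed problem.

Three of our tools are adapted from earlier work. The common form of the two
methods follows the hybrid proximal framework of~\cite{SoS:00} and the proximal
point interpretation of PDHG \cite{HeY:12,JiV:22}. The block scaling is
familiar from the analysis of the central path~\cite{LSZ:98}. Adding a cross
term to the energy is a standard device for oscillators with vanishing damping
\cite{CEG:09,SBC:16}.

\paragraph{Paper outline}
Section~\ref{s-opt} states the assumptions and defines $G$.
Section~\ref{s-alg} describes the methods, Section~\ref{s-conv} states the
convergence results, and Section~\ref{s-ex} applies them to three examples.
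Section~\ref{s-concl} lists what remains open. The theorems are proved in
Appendix~\ref{s-proofs}.

\section{Optimality conditions and block structure}\label{s-opt}
By a solution of~\eqref{e-sd} we mean a point $x\in K$ whose slack satisfies
$s\in K^*$ and $\ip sx=0$. Two assumptions on the problem are used throughout.
\begin{enumerate}[label=A\arabic*.,ref=A\arabic*]
\item\label{a-1} The set $B$ is closed and convex, $C=K\cap B$ is compact, and
every solution is in $\intr B$.
\item\label{a-2} All solutions have the same slack $s^\star$, and some solution
$x^\star$ is strictly complementary: $X^\star+S^\star\succ0$.
\end{enumerate}

\paragraph{Normalization}
A block-diagonal congruence of the matrix variable changes $\phi$ by a
constant, so it affects neither $q$ nor the algorithms. Let $r$ be the rank of
$S^\star$. Given a strictly complementary solution $x^\star$, we can assume
after a congruence and a reordering that
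\[
 X^\star=\begin{bmatrix}I_{n-r}&0\\0&0\end{bmatrix},\qquad
 S^\star=\begin{bmatrix}0&0\\0&I_r\end{bmatrix}.
\]
We partition all matrices in this way and write
$\E=\E_0\oplus\E_1\oplus\E_2$. The subspace $\E_0$ contains the $(1,1)$ block
and the free variables, $\E_1$ the off-diagonal blocks, and $\E_2$ the $(2,2)$
block. The orthogonal projections on these subspaces are $P_0,P_1,P_2$, and
$P_{\mathcal V}$ denotes the projection on any other subspace $\mathcal V$.
Note that $\E_0$ is the span of the face of $K$ exposed by $s^\star$, and that
it contains all solutions.

If $u\in\E_0$ and $Au\in\E_2$, then $x^\star+\xi u$ is a solution for small
$|\xi|$, with slack $s^\star+\xi Au$. Therefore \ref{a-2} implies
\begin{equation}\label{e-transversal}
 A\E_0\cap\E_2=\{0\}.
\end{equation}

\paragraph{The coupling operator}
Let $F=P_0AP_0$, let $\cF$ be its range, and let $\cG=\E_0\cap\ker F$. Since
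$F$ is skew-symmetric, $\E_0=\cF\oplus\cG$ is an orthogonal decomposition and
$F$ is invertible on $\cF$. Define
\[
 G=P_1AP_\cG,\qquad R=GG^\dagger,\qquad \cN=\cG\cap\ker G,
\]
where $G^\dagger$ is the pseudoinverse. By~\eqref{e-transversal},
$\cN=\E_0\cap\ker A$. Thus $G=0$ means that $Au=0$ for every $u\in\E_0$ with
$Au\perp\E_0$, a condition that does not depend on the choice of $x^\star$. It
holds if all diagonal blocks have order one, since then $\E_1=\{0\}$.

If the solution is unique, then $\cN=\{0\}$, and $G\neq0$ if and only if $F$ is
singular on $\E_0$. In that case we denote by $\omega_{\min}$ and
$\omega_{\max}$ the smallest and largest nonzero singular values of $G$.

\section{Primal--dual proximal methods}\label{s-alg}
In this section we recall the two methods and write them in a common form, so
that they can be analyzed together.

\subsection{Bregman EG and PDHG}
Let $C^\circ=C\cap\intr K$. For $x\in C^\circ$ and $a\in\E$, the generalized
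projection
\[
 \Pi(x,a)=\argmin_{x'\in C}\,\big(\ip a{x'}+d(x',x)\big)
\]
is unique and lies in $C^\circ$. Starting from points in $C^\circ$, EG takes
the steps
\[
 \bar x_k=\Pi\big(x_k,t_k(Ax_k-b)\big),\qquad
 x_{k+1}=\Pi\big(x_k,t_k(A\bar x_k-b)\big),
\]
and PDHG takes the steps
\[
 x_{k+1}=\Pi\big(x_k,t(Az_k-b)\big),\qquad
 z_{k+1}=\Pi\big(z_k,t(A(2x_{k+1}-x_k)-b)\big).
\]

\paragraph{Stepsize condition}
Since $\phi$ is strongly convex on $C^\circ$, there is a constant $L$ with
\begin{equation}\label{e-L}
 |\ip{x-x'}{A(z-z')}|\le L\big(d(x,x')+d(z,z')\big)
 \quad\mbox{for all }x,x',z,z'\in C^\circ .
\end{equation}
One can take for $L$ the norm $\|A\|$ used in~\cite{JSV:26}.
\begin{enumerate}[label=A\arabic*.,ref=A\arabic*,start=3]
\item\label{a-3} In PDHG the stepsize is a constant $t>0$ with $tL<1$. In EG
the stepsizes lie in a compact subset of $(0,\infty)$ and, for some
$\sigma\in(0,1]$,
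\begin{equation}\label{e-test}
 t_k\ip{A\bar x_k-b}{\bar x_k-x_{k+1}}\le d(x_{k+1},x_k)
 -\sigma\big(d(\bar x_k,x_k)+d(x_{k+1},\bar x_k)\big).
\end{equation}
\end{enumerate}
With $\sigma=0$, condition~\eqref{e-test} is the line search test of
\cite{Tse:08,JSV:26}. Some margin is needed, because EG cycles on a planar
rotation when $tL=1$. The optimality condition for $\bar x_k$ gives
\[
 t_k\ip{Ax_k-b}{\bar x_k-x_{k+1}}\le
 d(x_{k+1},x_k)-d(\bar x_k,x_k)-d(x_{k+1},\bar x_k).
\]
Together with~\eqref{e-L}, this shows that~\eqref{e-test} holds if
$t_kL\le1-\sigma$. Hence \ref{a-3} covers constant stepsizes with $tL<1$, as
well as the backtracking scheme of \cite[algorithm~2]{JSV:26} with the
test~\eqref{e-test} and $\sigma<1$.

\subsection{A common form}\label{s-common}
For a symmetric operator $M$, let $\psi(x)=\phi(x)+\frac12\ip x{Mx}$, with
Bregman distance $d_\psi$, and define
\[
 y_k=-\nabla\psi(x_k),\qquad \bar s_k=A\bar x_k-b,\qquad
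 e_k=d_\psi(x_{k+1},x_k)-t_k\ip{\bar s_k}{\bar x_k-x_{k+1}} .
\]
With $M=0$, the EG iterates satisfy
\begin{subequations}\label{e-common}
\begin{gather}
 y_{k+1}=y_k+t_k\bar s_k+\zeta_k,\qquad \zeta_k\in N_B(x_{k+1}),\label{e-y}\\
 e_k\ge\sigma\big(d(\bar x_k,x_k)+d(x_{k+1},\bar x_k)\big),\label{e-e}\\
 d_\psi\ge\sigma d\quad\mbox{on }C^\circ\times C^\circ,\label{e-dpsi}
\end{gather}
\end{subequations}
where $N_B$ is the normal cone of $B$.

For PDHG we pass to the doubled problem, with operator $(x,z)\mapsto(Az,Ax)$
and data $(b,b)$, $K\times K$, $B\times B$. Its solutions are the pairs of
solutions of~\eqref{e-sd}, so it satisfies \ref{a-1} and~\ref{a-2}. Its
exact-penalty objective is $q(x)+q(z)$, and its coupling operator is
$(x,z)\mapsto(Gz,Gx)$. Take
\[
 \psi(x,z)=\phi(x)+\phi(z)+t\ip z{Ax}.
\]
Now write $A$ for the doubled operator and $x_k$ for the pair $(x_k,z_k)$. The
optimality conditions of the two projections become~\eqref{e-y} with
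$\bar x_k=x_{k+1}$, and~\eqref{e-L} gives \eqref{e-e} and~\eqref{e-dpsi} with
$\sigma=1-tL$. Here $M=tJA$, where $J(x,z)=(-x,z)$.

\section{Convergence analysis}\label{s-conv}
The results are stated in the notation of Section~\ref{s-common}. For PDHG,
$x_k$ is therefore the pair of iterates, $q$ is the sum of their objective
values, and $r$ is twice the rank of the optimal slack. The condition $G=0$ and
the numbers $\omega_{\min},\omega_{\max}$ are the same for both methods. The
implied constants depend on the problem, the stepsizes, and the starting point.

\subsection{Last iterates}
\begin{theorem}\label{t-upper}
Under \ref{a-1}--\ref{a-3}, the iterates converge to a strictly complementary
solution $x^\star$ from every starting point in $C^\circ$. The points $x_k$ and
$\bar x_k$ lie in $\intr B$ for all but finitely many $k$, and
\[
 \|x_k-x^\star\|=O(k^{-1/4}),\qquad q(x_k)=O(k^{-1/2}).
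\]
If $G=0$, then $q(x_k)=O(1/k)$.
\end{theorem}
For the proof, see Appendix~\ref{s-p-upper}. The theorem explains the
observation in~\cite{JSV:26}: after finitely many iterations, every accepted
projection is given by the closed-form expression for the untruncated cone.

The next theorem describes the case $G\neq0$. Because the objective values
oscillate, the lower bound is stated for their mean over a range of iterations.
\begin{theorem}\label{t-sharp}
In addition to \ref{a-1} and \ref{a-2}, suppose that the solution is unique,
that $G\neq0$, and that the stepsize is a constant $t>0$ with $tL<1$ and
$t\omega_{\max}^2<1/4$. Define
\[
 \lambda_{\min}=\tfrac12+t\omega_{\min}^2,\qquad
 \lambda_{\max}=\tfrac12+t\omega_{\max}^2 .
\]
\begin{enumerate}[label=(\alph*)]
\item For every starting point,
$q(x_k)+\|x_k-x^\star\|^2=O(k^{-\lambda_{\min}})$.
\item Every neighborhood of $x^\star$ contains a nonempty open set of starting
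points for which
\[
 \frac1k\sum_{i=k}^{2k-1}q(x_i)\ge c\,k^{-\lambda_{\max}},\qquad
 \frac1k\sum_{i=k}^{2k-1}\|x_i-x^\star\|^2\ge c\,k^{-\lambda_{\max}}
\]
for some $c>0$ and all large $k$.
\end{enumerate}
\end{theorem}
This is proved in Appendix~\ref{s-p-sharp}. Since $t$ can be arbitrarily small,
the exponents in Theorem~\ref{t-upper} cannot be improved on \emph{any} problem
with a unique solution and $G\ne0$. If $\omega_{\min}=\omega_{\max}$, the
theorem gives the exact exponent for each stepsize in the stated range.

\subsection{Averaged iterates}
For $0\le j<k$, define
\[
 T_k=\sum_{i=0}^{k-1}t_i,\qquad
 \xavg_{j,k}=\frac1{T_k-T_j}\sum_{i=j}^{k-1}t_i\bar x_i .
\]
\begin{theorem}\label{t-avg}
Under \ref{a-1}--\ref{a-3}, for every starting point,
\[
 q(\xavg_{0,k})=\frac{r\log k+O(1)}{T_k},\qquad
 q(\xavg_{j,k})=O(1/k)\quad\mbox{for }k/2\le j\le k-k^{3/4}.
\]
\end{theorem}
The proof is in Appendix~\ref{s-p-avg}. The logarithm in
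\cite[theorem~5]{JSV:26} is thus present in every run with $s^\star\neq0$. On
such problems the iterates beat the full average by at least a logarithmic
factor if $G=0$. In the setting of Theorem~\ref{t-sharp}(b) they lose to it by
a power of $k$.

\section{Examples}\label{s-ex}
We apply the results to SDPs in standard form,
\begin{equation}\label{e-std}
\begin{array}{llll}
\mbox{minimize} & \ip{A_0}X & \qquad\mbox{maximize} & a^Tw\\
\mbox{subject to} & \cA X=a,\ X\succeq0 & \qquad\mbox{subject to} &
A_0-\cA^Tw\succeq0,
\end{array}
\end{equation}
with $m$ equality constraints, and then to sparse cones.

\subsection{A problem with exponent $1/2+t$}
The optimality conditions of~\eqref{e-example} form a self-dual problem with
variable $(X,w)$ and slack $(A_0-\cA^Tw,\ \cA X-a)$. Its unique solution is
$X^\star=\mathrm{diag}(1,0)$, $w^\star=0$, with $S^\star=\mathrm{diag}(0,1)$.
The subspace $\cG$ is the $w_2$-axis, and $\omega_{\min}=\omega_{\max}=1$.

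Take $B=\{(X,w)\mid\tr X\le2,\ \|w\|\le1\}$. On $C^\circ$ we have
$d(x',x)\ge\frac18\|X'-X\|^2+\frac12\|w'-w\|^2$, so $L=2$ is valid
in~\eqref{e-L}. For each $t\in(0,1/4)$, the upper and lower bounds of
Theorem~\ref{t-sharp} are both of order $k^{-1/2-t}$.

\subsection{The Ye--Todd--Mizuno embedding}
Suppose~\eqref{e-std} has unique primal and dual solutions $X^\circ$ and
$w^\circ$, with dual slack $S^\circ$, and that they are strictly complementary.
These properties are generic among solvable SDPs~\cite{AHO:97}. The embedding
\cite{YTM:94,JSV:26} is
\begin{equation}\label{e-ytm}
\begin{array}{ll}
\mbox{minimize} & \theta\\
\mbox{subject to} & \tau A_0-\cA^Tw+\theta\ell_X\succeq0,\qquad
 a^Tw-\ip{A_0}X+\theta\ell_\tau\ge0\\
 & \cA X-\tau a+\theta\ell_w=0,\qquad 1-\ell(X,w,\tau)=0\\
 & X\succeq0,\quad\tau\ge0,
\end{array}
\end{equation}
where $\ell(X,w,\tau)=\ip{\ell_X}X+\ell_w^Tw+\ell_\tau\tau$. It has the
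form~\eqref{e-sd}, with diagonal blocks $X,\tau$ and free variables $w,\theta$.
The functional $\ell$ is constructed from a reference point with
$\hat X,\hat S\succ0$. We only need its value
\[
 \ell(X^\circ,w^\circ,1)=
 \frac{\ip{\hat S}{X^\circ}+\ip{\hat X}{S^\circ}+1}{\ip{\hat S}{\hat X}+1}>0 .
\]
\begin{corollary}\label{c-ytm}
Let $p$ be the rank of $X^\circ$. The embedding~\eqref{e-ytm} has a unique
solution, this solution is strictly complementary, and
\[
 \operatorname{rank}G=m-p(p+1)/2 .
\]
Under \ref{a-1} and \ref{a-3}, therefore, $q(x_k)=O(1/k)$ if $m=p(p+1)/2$.
Otherwise Theorem~\ref{t-sharp} applies for all sufficiently small constant
stepsizes.
\end{corollary}
\begin{proof}
A feasible point of~\eqref{e-ytm} is a solution if and only if $\theta=0$. In
that case $(X+X^\circ,w+w^\circ)/(1+\tau)$ is feasible for~\eqref{e-std} with
nonpositive duality gap, so $(X,w)=\tau(X^\circ,w^\circ)$. The equation
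$\ell=1$ determines $\tau>0$, and the resulting point is a strictly
complementary solution $x^\star$.

Let $u=(X,w,\tau,\theta)\in\cG$. Then
$0=\ip{x^\star}{Au}=-\ip{s^\star+b}u=\theta$, and therefore
$\cA(X-\tau X^\circ)=0$. Let $\mathcal V$ be the span of the smallest face of
the semidefinite cone that contains $X^\circ$. Uniqueness of $X^\circ$ implies
that $\cA$ is injective on $\mathcal V$, so $X=\tau X^\circ$. With
$w'=w-\tau w^\circ$, the remaining conditions that define $\cG$ are
\[
 w'\perp\cA\mathcal V,\qquad a^Tw'=0,\qquad
 \tau\,\ell(X^\circ,w^\circ,1)+\ell_w^Tw'=0 .
\]
The second follows from the first, and the third determines $\tau$. Hence
$\dim\cG=m-\dim\mathcal V$, and $G$ is injective on $\cG$ because the solution
is unique.
\end{proof}
In particular, if the number of constraints is not a triangular number, then
every SDP with a unique, strictly complementary solution is in the slow case.

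\subsection{Sparse semidefinite cones}
Let $P$ be the projection on the symmetric matrices with a given sparsity
pattern that includes the diagonal. The sparse problems in~\cite{JSV:26} use
the cone $P(\symm^n_+)$. Their kernel is, up to a constant, $-\log\det$ of the
maximum-determinant completion, which is the positive definite completion with
a sparse inverse.

Lift such a problem to $\symm^n_+$ by replacing $A$ with $PAP$ and $B$ with
$P^{-1}(B)$, and start at the maximum-determinant completion. Each projection
adds a sparse matrix to $X^{-1}$. The lifted iterates are therefore the
maximum-determinant completions of the sparse iterates, with the same distances
and the same values of $q$. Assumption~\ref{a-2} holds if the optimal slack is
unique and some solution has a strictly complementary completion.
Theorems~\ref{t-upper} and~\ref{t-avg} then apply to the sparse iteration, with
$L$ and $G$ taken from the lifted problem.

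\section{Conclusion}\label{s-concl}
With the log-determinant kernel, the iterates of Bregman EG and PDHG converge
on self-dual SDPs that satisfy strict complementarity and have a unique optimal
slack. The truncation affects only an initial phase. The final phase is
governed by the restriction of $A$ to the span of the optimal face. When the
solution is unique and this restriction is singular, a weakly damped
oscillation can make the iterates much less accurate than their average.
Stopping criteria should therefore also be tested at an average of recent
iterates.

Several questions are not settled here. The lower bound is proved for an open
set of starting points, and we do not know whether it holds for almost all of
them. The analysis does not cover PDHG with a line search, problems that
violate \ref{a-2}, or the Itakura--Saito kernel.

\appendix
\section{Proofs of the convergence results}\label{s-proofs}
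We work with~\eqref{e-common}, normalized at a strictly complementary solution
$x^\star$. Estimates are meant for large $k$, and $c$ denotes positive
constants. By \ref{a-3}, $T_k$ is of exact order $k$. We use four elementary
facts.
\begin{itemize}
\item If $\mu_i$ are the eigenvalues of $X^{-1}X'$, then
\begin{equation}\label{e-d}
 d(x',x)=\sum_i(\mu_i-1-\log\mu_i)+\tfrac12\|x'_{\mathrm f}-x_{\mathrm f}\|^2 .
\end{equation}
In particular, $X'\succeq(1-\sqrt{2d(x',x)})X$.

\item For $x\in C$ we have $\|X_{21}\|^2\le\tr X_{11}\tr X_{22}$, and hence
\begin{equation}\label{e-offdiag}
 \|(P_1+P_2)x\|^2=O(\tr X_{22})=O(\ip{s^\star}x).
\end{equation}

\item Let $0<\lambda\le1$ and $\varepsilon_k\ge0$. Since
$(1+\xi)^\lambda(1-\lambda\xi)\le1$ for $\xi\ge0$,
\begin{equation}\label{e-rec}
 a_{k+1}\le\Big(1-\frac{\lambda t_k}{T_k}\Big)a_k+\varepsilon_k
 \quad\Longrightarrow\quad
 T_{k+1}^\lambda(a_{k+1})_+\le T_k^\lambda(a_k)_++T_{k+1}^\lambda\varepsilon_k .
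\end{equation}

\item If $s$ is the slack of $x$, skew-symmetry gives
$\ip s{x-x^\star}=\ip{s^\star}x$, so
\begin{equation}\label{e-q}
 q(x)=\ip{s^\star}x+\max_{x'\in C}\ip s{x^\star-x'} .
\end{equation}
For $x\in C$ near $x^\star$ we have $\frac12I\preceq S_{22}\preceq\frac32I$,
and
\begin{equation}\label{e-qbounds}
 \tfrac14\|P_1s\|^2\le q(x)\le\ip{s^\star}x+O\big(\|P_0s\|+\|P_1s\|^2\big).
\end{equation}
For the upper bound, \eqref{e-offdiag} shows that $\ip s{x^\star-x'}$ is at
most $O(\|P_0s\|)+O(\|P_1s\|)(\tr X'_{22})^{1/2}-\frac12\tr X'_{22}$. For the
lower bound, take $x'_{\mathrm f}=x^\star_{\mathrm f}$ and
$X'=[\,I\ \ {-S_{12}}\,]^T[\,I\ \ {-S_{12}}\,]$. This point is in $C$, and
$\ip s{x^\star-x'}=2\|S_{21}\|^2-\tr(S_{12}S_{22}S_{21})\ge\frac12\|S_{21}\|^2$.
\end{itemize}

\subsection{Boundedness of the scaled iterates}
Define
\[
 D_k=P_0+T_k^{-1/2}P_1+T_k^{-1}P_2,\qquad
 \tilde x_k=x^\star+s^\star/T_k,\qquad u_k=D_k^{-1}(x_k-\tilde x_k).
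\]
The map $D_k$ is a congruence, so it preserves $d$. Let $\Xi_k$ be the matrix
part of $D_k^{-1}x_k$. The matrix part of $u_k$ is then $\Xi_k-I$. With
$Y_k=X_k^{-1}$, the diagonal blocks of $\Xi_k^{-1}$ are $Y_{k,11}$ and
$Z_k=Y_{k,22}/T_k$. Note that $y_k=(Y_k,0)+O(1)$.

Let $Q(x)=\frac12\|x_{\mathrm f}\|^2+\frac12\ip x{Mx}$ be the quadratic part of
$\psi$, and define the energy
\begin{align}
 E_k&=\tr Y_{k,11}-\log\det Y_k+r\log T_k-(n-r)+Q(x_k-x^\star)\label{e-E1}\\
 &=\big(\tr\Xi_k^{-1}+\log\det\Xi_k-n\big)-\tr(Z_k-I)+Q(x_k-x^\star).\label{e-E2}
\end{align}

\begin{lemma}\label{l-bdd}
The sequences $E_k$, $\Xi_k$, $\Xi_k^{-1}$ are bounded, and
$\sum_k(e_k+\|\zeta_k\|)<\infty$.
\end{lemma}
\begin{proof}
Up to a constant, $E_k-r\log T_k$ equals $-\psi(x_k)+\ip{y_k}{x^\star-x_k}$.
The increment of this expression is
$-d_\psi(x_{k+1},x_k)+\ip{y_{k+1}-y_k}{x^\star-x_{k+1}}$. By~\eqref{e-y} and
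$\ip{\bar s_k}{\bar x_k-x^\star}=\ip{s^\star}{\bar x_k}$,
\begin{equation}\label{e-energy}
 E_{k+1}-E_k=r\log\frac{T_{k+1}}{T_k}-t_k\ip{s^\star}{\bar x_k}-e_k
 -\ip{\zeta_k}{x_{k+1}-x^\star}.
\end{equation}
The last inner product is at least $c\|\zeta_k\|$, because $B$ contains a ball
around $x^\star$.

We first derive logarithmic bounds. Let $N_k=\sum_{i<k}\|\zeta_i\|$.
By~\eqref{e-y}, $\|Y_k\|=O(k+N_k)$. Summing~\eqref{e-energy} and
using~\eqref{e-E1} gives
\[
 \tr Y_{k,11}+\sum_{i<k}t_i\ip{s^\star}{\bar x_i}+cN_k\le n\log(k+N_k)+O(1).
\]
Each term on the left is therefore $O(\log k)$. Since $Y_k\succ0$, it follows
that $\|Y_{k,21}\|=O(\sqrt{k\log k})$. By~\eqref{e-offdiag} and the
Cauchy--Schwarz inequality,
$\sum_{i<k}\|(P_1+P_2)\bar x_i\|=O(\sqrt{k\log k})$.

By~\eqref{e-transversal}, there is a linear map $\Theta:\E\to\E_2$ that is the
identity on $\E_2$ and vanishes on $A\E_0$. Apply $\Theta$ to~\eqref{e-y}, with
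$\bar s_i=s^\star+A(\bar x_i-x^\star)$, and sum from $j$ to $k-1$. This gives
\begin{equation}\label{e-Z}
 k\|Z_k-I\|=O\Big(1+\|Y_{k,11}\|+\|Y_{k,21}\|+\|y_j-T_js^\star\|
 +\sum_{i=j}^{k-1}\big(\|(P_1+P_2)\bar x_i\|+\|\zeta_i\|\big)\Big).
\end{equation}
With $j=0$ we obtain $Z_k-I=O(k^{-1/3})$.

We now return to~\eqref{e-energy}. By \eqref{e-e} and~\eqref{e-d},
$\bar X_k\succeq(1-\sqrt{2e_k/\sigma})_+X_k$. Also
$X_{k,22}\succeq Y_{k,22}^{-1}$. Hence
\[
 t_k\ip{s^\star}{\bar x_k}\ge
 \frac{t_k}{T_k}\big(1-\sqrt{2e_k/\sigma}\big)\tr Z_k^{-1}
 \ge r\log\frac{T_{k+1}}{T_k}-\frac{e_k}2-O(k^{-4/3}),
\]
and therefore $E_{k+1}+e_k/2+c\|\zeta_k\|\le E_k+O(k^{-4/3})$. The first term
in~\eqref{e-E2} is nonnegative and the other two are bounded. So $E_k$ is
bounded and the series converges. The first term in~\eqref{e-E2} is then
bounded, which confines the eigenvalues of $\Xi_k$ to a compact subset of
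$(0,\infty)$.
\end{proof}

Errors will be measured by
\[
 \epsilon_k=\|u_k\|+k^{-1/2},\qquad \rho_k=\|Z_k-I\|+k^{-1/2}\epsilon_k\ge1/k .
\]
By Lemma~\ref{l-bdd}, \eqref{e-e}, and~\eqref{e-d}, the matrix parts of
$D_k^{-1}\bar x_k$ and $D_k^{-1}x_{k+1}$ also stay in a compact set of positive
definite matrices, and the scaled steps satisfy
\[
 \delta_k=D_k^{-1}(x_{k+1}-x_k)=O(\sqrt{e_k}),\qquad
 \bar\delta_k=D_k^{-1}(\bar x_k-x_k)=O(\sqrt{e_k}).
\]
We can now use in~\eqref{e-Z} the bounds
\begin{equation}\label{e-Zterms}
 \|Y_{k,21}\|=O(\sqrt k\,\epsilon_k),\qquad
 \|(P_1+P_2)\bar x_i\|=O\big(i^{-1/2}(\epsilon_i+\sqrt{e_i})\big).
\end{equation}
Since $\sum_{i\le k}\sqrt{e_i/i}=O(\sqrt{\log k})$, we find for
$0\le\lambda<1/2$ that
\begin{equation}\label{e-rho}
 \epsilon_k=O(k^{-\lambda})\quad\Longrightarrow\quad\rho_k=O(k^{-1/2-\lambda}).
\end{equation}
In particular, $\rho_k=O(k^{-1/2})$.

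\subsection{Estimates for one iteration}\label{s-one}
The constants in this subsection depend on the run only through bounds on
$\Xi_k$, $\Xi_k^{-1}$, and $e_k$.

Let $\psi_k(u)=\psi(\tilde x_k+D_ku)$ and $H=I+P_0MP_0$. As long as the matrix
part of $D_k^{-1}\tilde x_k+u$ stays in a compact set of positive definite
matrices,
\begin{equation}\label{e-hess}
 \nabla^2\psi_k(u)=H+O(\|u\|+k^{-1/2}).
\end{equation}
Since $\tilde x_k\in\intr C$, \eqref{e-dpsi} gives
$\nabla^2\psi_k(0)\succeq\sigma I$, and so $H\succeq\sigma I$. The operator
$P_0MP_0$ is $0$ or $tJF$. Hence $H$ is the identity on $\cF^\perp$ and
commutes with $P_\cF$ and $P_0$.

Define
\[
 v_k=\nabla\psi_k(0)-\nabla\psi_k(u_k),\qquad h_k=d_\psi(\tilde x_k,x_k),\qquad
 \kappa_k=\tr(\Xi_{k,21}\Xi_{k,11}^{-1}\Xi_{k,12}).
\]
From \eqref{e-hess}, \eqref{e-dpsi}, \eqref{e-E2}, and the identity
$-\ip{v_k}{u_k}=h_k+d_\psi(x_k,\tilde x_k)$ we obtain
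\begin{equation}\label{e-h}
\begin{gathered}
 v_k=-Hu_k+O(\epsilon_k^2),\qquad h_k=\tfrac12\ip{u_k}{Hu_k}+O(\epsilon_k^3),\\
 c\|u_k\|^2\le h_k\le-\ip{v_k}{u_k},\qquad E_k=h_k+O(\rho_k).
\end{gathered}
\end{equation}
The Schur complement formula
$\Xi_{k,22}=Z_k^{-1}+\Xi_{k,21}\Xi_{k,11}^{-1}\Xi_{k,12}$ and the definition of
$\kappa_k$ give
\begin{equation}\label{e-kappa}
\begin{gathered}
 T_k\ip{s^\star}{x_k}=r+\kappa_k+O(\rho_k),\qquad P_2u_k=O(\kappa_k+\rho_k),\\
 c\|P_1u_k\|^2\le\kappa_k=\tfrac12\|P_1u_k\|^2+O(\epsilon_k^3).
\end{gathered}
\end{equation}

In scaled form, \eqref{e-y} reads
\begin{equation}\label{e-step}
 D_k(t_k\bar s_k+\zeta_k)=\nabla\psi_k(u_k)-\nabla\psi_k(u_k+\delta_k)
 =O(\sqrt{e_k}).
\end{equation}
We also have
$\bar s_k=s^\star+A(P_0+T_k^{-1/2}P_1)(u_k+\bar\delta_k)+O(1/k)$. We project
this on $\cF$, $\cG$, and $\E_1$ in turn. Using~\eqref{e-step} and the
invertibility of $F$ on $\cF$ for the first projection, and $P_\cG AP_0=0$ for
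the second, we get
\begin{equation}\label{e-slack}
\begin{gathered}
 P_\cF u_k=O(\sqrt{e_k}+\|\zeta_k\|+\rho_k),\qquad
 P_\cG\bar s_k=-T_k^{-1/2}G^Tu_k+O\big(\sqrt{e_k/k}+1/k\big),\\
 P_1\bar s_k=Gu_k+O(\sqrt{e_k}+\|\zeta_k\|+\rho_k).
\end{gathered}
\end{equation}

The energy will be combined with the cross term
\[
 W_k=T_k^{-1/2}\ip{v_k}{G^\dagger v_k}=O(\rho_k).
\]
\begin{lemma}\label{l-one}
With $\nu_k=\sqrt k\,\|\zeta_k\|+\|P_\cN v_k\|$,
\begin{align}
 E_{k+1}-E_k&=-e_k-\ip{\zeta_k}{x_{k+1}-x^\star}-\frac{t_k}{T_k}\kappa_k
 +O\Big(\frac{\sqrt{e_k}+\rho_k}k\Big),\label{e-dE}\\
 W_{k+1}-W_k&=\frac{t_k}{T_k}\ip{v_k}{(P_0-R)u_k}
 +O\Big(\frac{\sqrt{e_k}+\rho_k+\nu_k}k\Big).\label{e-dW}
\end{align}
\end{lemma}
\begin{proof}
Equation~\eqref{e-dE} follows from \eqref{e-energy}, \eqref{e-kappa}, and
$T_k\ip{s^\star}{\bar x_k-x_k}=O(\sqrt{e_k})$.

For~\eqref{e-dW}, let $a_k=y_k+\nabla\psi(\tilde x_k)=D_k^{-1}v_k$ and
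$\Delta a=a_{k+1}-a_k$. Since $G^\dagger=P_\cG G^\dagger P_1$, we have
$T_kW_k=\ip{a_k}{G^\dagger a_k}$, and
\[
 T_{k+1}W_{k+1}-T_kW_k=\ip{\Delta a}{G^\dagger a_k}+\ip{a_{k+1}}{G^\dagger\Delta a}.
\]
The components of $\Delta a$ in $\E_0$ and $\E_1$ are those of
$t_k\bar s_k+\zeta_k$, up to $O(k^{-2})$. The vector
$G^\dagger a_k=T_k^{1/2}G^\dagger v_k$ lies in $\cG$ and has norm
$O(\sqrt k\,\epsilon_k)$. By~\eqref{e-slack}, the first inner product is
\[
 -t_k\ip{Ru_k}{v_k}+O(\sqrt{e_k}+\rho_k+\nu_k).
\]
In the second inner product, $P_0a_{k+1}=P_0v_k+O(\sqrt{e_k}+k^{-2})$
by~\eqref{e-step}. Since $G^\dagger G=P_0-P_\cF-P_\cN$, \eqref{e-slack} shows
that this inner product is
\[
 t_k\ip{v_k}{P_0u_k}+O(\sqrt{e_k}+\rho_k+\nu_k).
\]
Dividing the sum by $T_{k+1}$ and using $W_k=O(\rho_k)$ gives~\eqref{e-dW}.
\end{proof}

\subsection{Proof of Theorem~\ref{t-upper}}\label{s-p-upper}
\paragraph{Choice of the limit}
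So far $x^\star$ was any strictly complementary solution. For $u\in\cN$ we have
$\ip{\bar s_k}u=0$. By Lemma~\ref{l-bdd}, $P_\cN y_k$ therefore has a limit
$y_\infty$. Define $\psi^\circ(x)=-\log\det X_{11}+Q(x)$ on $\E_0$. From now
on, let $x^\star$ minimize $\psi^\circ(x)+\ip{y_\infty}x$ over the compact set
of solutions. This solution is strictly complementary, and small displacements
along $\cN$ remain solutions. Hence
\[
 \ip{y_k+\nabla\psi^\circ(x^\star)}u=-\sum_{i\ge k}\ip{\zeta_i}u
 \quad\mbox{for all }u\in\cN .
\]
This relation is invariant under congruence. We normalize at the new $x^\star$
and apply the preceding results there. Since
$P_0\nabla\psi(\tilde x_k)=\nabla\psi^\circ(x^\star)+O(1/k)$,
\begin{equation}\label{e-N}
 \|P_\cN v_k\|=O\Big(1/k+\sum_{i\ge k}\|\zeta_i\|\Big).
\end{equation}

\paragraph{Convergence}
The error terms in~\eqref{e-dE} are summable and $E_k$ is bounded. So $E_k$
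converges, $h_k$ converges, and $\sum_k\kappa_k/k<\infty$. By \eqref{e-h}
and~\eqref{e-kappa},
\[
 \ip{v_k}{(P_0-R)u_k}\le-h_k+O(\sqrt{\kappa_k}+\rho_k).
\]
We substitute this in~\eqref{e-dW} and sum. The Cauchy--Schwarz inequality
gives $\sum_{i\le k}\sqrt{\kappa_i}/i=O(\sqrt{\log k})$, and Lemma~\ref{l-bdd}
and~\eqref{e-N} give $\sum_{i\le k}\nu_i/i=o(\log k)$. Therefore
$\sum_{i\le k}(t_i/T_i)h_i=o(\log k)$, and the limit of $h_k$ is zero.

It follows that $\epsilon_k\to0$, and that $x_k$ and $\bar x_k$ converge to
$x^\star\in\intr B$. For large $k$ we thus have $\zeta_k=0$ and
$\nu_k=O(1/k)$.

\paragraph{Rate of the error}
Let $V_k=E_k+\frac14W_k$, and define
\[
 \alpha_k=\tfrac12\ip{u_k}{HP_0u_k},\qquad \beta_k=\tfrac12\|Ru_k\|^2,\qquad
 \gamma_k=\tfrac12\|(P_1-R)u_k\|^2 .
\]
By \eqref{e-h}, \eqref{e-kappa}, and Lemma~\ref{l-one},
\begin{align}
 V_k&=h_k+O(\rho_k)=\alpha_k+\beta_k+\gamma_k+O(\rho_k+\epsilon_k^3),\label{e-V}\\
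 W_{k+1}-W_k&=\frac{2t_k}{T_k}(\beta_k-\alpha_k)
 +O\Big(\frac{\sqrt{e_k}+\rho_k+\epsilon_k^3}k\Big),\label{e-equi}\\
 V_{k+1}-V_k&=-e_k-\frac{t_k}{T_k}\Big(\frac{\alpha_k+\beta_k}2+\gamma_k\Big)
 +O\Big(\frac{\sqrt{e_k}+\rho_k+\epsilon_k^3}k\Big).\label{e-dV}
\end{align}
Since $O(\sqrt{e_k}/k)\le e_k+O(k^{-2})$, these relations give
\begin{equation}\label{e-Vrec}
 V_{k+1}\le\Big(1-\frac{t_k}{2T_k}\Big)V_k
 +O\Big(\frac{\rho_k+\epsilon_k^3}k\Big).
\end{equation}

We apply~\eqref{e-rec} twice. First, $c\epsilon_k^2\le V_k+O(\rho_k)$ and
$\epsilon_k\to0$, so
\[
 V_{k+1}\le\Big(1-\frac{2t_k}{5T_k}\Big)V_k+O(k^{-3/2}).
\]
Hence $\epsilon_k=O(k^{-1/5})$. By~\eqref{e-rho}, the error term
in~\eqref{e-Vrec} is then $O(k^{-8/5})$, and~\eqref{e-rec} with $\lambda=1/2$
gives $V_k=O(k^{-1/2})$. Using \eqref{e-rho} and~\eqref{e-dV} once more, we
obtain
\begin{equation}\label{e-basic}
 \epsilon_k=O(k^{-1/4}),\qquad\rho_k=O(k^{-3/4}),\qquad e_k=O(k^{-1/2}).
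\end{equation}
In particular, $\|x_k-x^\star\|=O(k^{-1/4})$.

\paragraph{Rate of the objective}
In view of~\eqref{e-qbounds}, we need a better bound on the component of
$s_k=Ax_k-b$ in $\cF$. Define
\[
 g_k=F^\dagger s_k,\qquad\bar g_k=F^\dagger\bar s_k,\qquad
 \Phi_k=\tfrac12\ip{g_k}{Hg_k},\qquad\chi_k=(I-P_\cF)D_k\bar s_k .
\]
By \eqref{e-hess}, \eqref{e-step}, \eqref{e-slack}, and~\eqref{e-basic},
\begin{align}
 H\delta_k&=-t_k(F\bar g_k+\chi_k)+O(k^{-1/4}\sqrt{e_k}),\label{e-lin}\\
 \chi_k&=T_k^{-1/2}(G-G^T)u_k+O\big(\sqrt{e_k/k}+1/k\big),\label{e-chi}\\
 e_k&=\ip{H\delta_k}{\bar\delta_k-\tfrac12\delta_k}+O(k^{-1/4}e_k).\label{e-elin}
\end{align}
Since $F^\dagger AD_k=P_\cF+O(k^{-1/2})$, we also have
\[
 g_{k+1}-g_k=P_\cF\delta_k+O(\sqrt{e_k/k}),\qquad
 \bar g_k-g_k=P_\cF\bar\delta_k+O(\sqrt{e_k/k}).
\]
Equation~\eqref{e-lin} shows that $\bar g_k=O(\sqrt{e_k})$, and hence that
$\Phi_k=O(e_k)$. It also shows that
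$\ip{H\delta_k}{\bar g_k}=O(k^{-1/4}e_k)$, because $F$ is skew-symmetric and
$\chi_k\perp\cF$. With $\Delta g=g_{k+1}-g_k$, therefore,
\begin{align*}
 \Phi_{k+1}-\Phi_k&=\ip{H\Delta g}{\bar g_k}
 -\ip{H\Delta g}{\bar g_k-g_k-\tfrac12\Delta g}\\
 &=-\ip{H\delta_k}{P_\cF(\bar\delta_k-\tfrac12\delta_k)}+O(k^{-1/4}e_k).
\end{align*}
Adding~\eqref{e-elin} and using~\eqref{e-lin} gives
\begin{equation}\label{e-dPhi}
 \Phi_{k+1}-\Phi_k+e_k=-t_k\ip{\chi_k}{\bar\delta_k-\tfrac12\delta_k}
 +O(k^{-1/4}e_k).
\end{equation}

By~\eqref{e-chi}, the right-hand side is at most $e_k/2+O(k^{-3/2})$. Since
$e_k\ge c\Phi_k$, we get $\Phi_{k+1}\le(1-c/2)\Phi_k+O(k^{-3/2})$. This bounds
$\Phi_k$, and then~\eqref{e-dPhi} bounds $e_k$:
\begin{equation}\label{e-fast}
 \Phi_k=O(k^{-3/2}),\qquad e_k=O(k^{-3/2}).
\end{equation}
If $G=0$, the same argument gives $\Phi_k=O(k^{-2})$. Finally, as
in~\eqref{e-slack},
\begin{equation}\label{e-sk}
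 P_0s_k=Fg_k-T_k^{-1/2}G^Tu_k+O(1/k)=O(k^{-3/4}),\qquad
 P_1s_k=Gu_k+O(k^{-3/4}),
\end{equation}
and $\ip{s^\star}{x_k}=O(1/k)$. By~\eqref{e-qbounds}, $q(x_k)=O(k^{-1/2})$. If
$G=0$, then $P_0s_k=O(1/k)$ and $P_1s_k=O(k^{-3/4})$, so $q(x_k)=O(1/k)$.

\subsection{Proof of Theorem~\ref{t-sharp}}\label{s-p-sharp}
Here $T_k=kt$ and $\cN=\{0\}$. We evaluate the two terms $e_k$ and $\gamma_k$
in~\eqref{e-dV} that were only bounded in~\eqref{e-Vrec}.

\paragraph{Numerical damping}
By \eqref{e-lin} and~\eqref{e-fast}, $(I-P_\cF)\delta_k=-t\chi_k+O(1/k)$. The
same holds for $\bar\delta_k$. For PDHG this is clear, since
$\bar\delta_k=\delta_k$. For EG, $H=I$ and the first projection is
unconstrained, so
\[
 \bar\delta_k=-tD_ks_k+O(1/k),\qquad
 D_k(\bar s_k-s_k)=F\bar\delta_k+O(1/k),
\]
and $F\bar\delta_k\in\cF$. Substitution in~\eqref{e-dPhi}, followed
by~\eqref{e-chi}, gives
\begin{equation}\label{e-damp}
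 \Phi_{k+1}-\Phi_k+e_k=\frac{t^2}2\|\chi_k\|^2+O(k^{-7/4})
 =\frac t{2k}\big(\|Gu_k\|^2+\|G^Tu_k\|^2\big)+O(k^{-7/4}).
\end{equation}

\paragraph{Uncoupled directions}
Let $\cW$ be the range of $P_1-R$. For $w\in\cW$ we have $P_\cG Aw=-G^Tw=0$.
Define
\[
 w'=w-F^\dagger Aw,\qquad\Lambda w=w'-G^\dagger Aw' .
\]
Then $\Lambda w-w\in\E_0$ and $(P_0+R)A\Lambda w=0$. So $\Sigma=P_1A\Lambda$
maps $\cW$ to itself. It is skew-symmetric, because
$\ip w{\Sigma w}=\ip{\Lambda w}{A\Lambda w}=0$.

Let $\eta_k=\Lambda^Ty_k\in\cW$. Since $P_0y_k$ is bounded, \eqref{e-h}
and~\eqref{e-basic} give $\eta_k=-T_k^{1/2}P_\cW u_k+O(1)$. For a unit vector
$w\in\cW$,
\[
 \ip{\Lambda w}{\bar s_k}=-\ip{A\Lambda w}{\bar x_k-x^\star}
 =-T_k^{-1/2}\ip{\Sigma w}{u_k}+O(1/k).
\]
Hence $\eta_{k+1}=(I-\Sigma/k)\eta_k+O(1/k)$. By skew-symmetry,
$\|I-\Sigma/k\|\le1+O(k^{-2})$. It follows that $\eta_k=O(\log k)$ and
$\gamma_k=O((\log k)^2/k)$.

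\paragraph{Upper bound}
By \eqref{e-slack} and~\eqref{e-fast},
$\alpha_k=\frac12\|P_\cG u_k\|^2+O(k^{-3/2})$. Since $G$ is injective on $\cG$,
the quantity $\frac12(\|Gu_k\|^2+\|G^Tu_k\|^2)$ lies between
$\omega_{\min}^2(\alpha_k+\beta_k)$ and $\omega_{\max}^2(\alpha_k+\beta_k)$, up
to $O(k^{-3/2})$. Let
\[
 U_k=V_k-\Phi_k=\alpha_k+\beta_k+O(k^{-3/4}).
\]
Combining \eqref{e-dV} and~\eqref{e-damp} gives
\begin{equation}\label{e-U}
 \Big(1-\frac{\lambda_{\max}}k\Big)U_k-O(k^{-7/4})\le U_{k+1}\le
 \Big(1-\frac{\lambda_{\min}}k\Big)U_k+O(k^{-7/4}).
\end{equation}
Since $\lambda_{\min}<3/4$, \eqref{e-rec} shows that
$U_k=O(k^{-\lambda_{\min}})$, and so $\epsilon_k^2=O(k^{-\lambda_{\min}})$.
Part~(a) follows from \eqref{e-qbounds} and~\eqref{e-sk}.

\paragraph{Starting points for the lower bound}
Fix a unit vector $\hat u\in\cG$. For a large integer $j$, consider the open
set
\[
 \Omega_j=\{\tilde x_j+D_ju\mid\|u-j^{-1/4}\hat u\|<1/j\}\subseteq C^\circ .
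\]
These sets approach $x^\star$ as $j\to\infty$. We start in $\Omega_j$ and
number the iterates from $j$, with $T_k=kt$. At the start,
\begin{equation}\label{e-start}
 y_j-T_js^\star=O(1),\qquad g_j=O(1/j),\qquad\eta_j=O(1),\qquad
 V_j=\tfrac12j^{-1/2}+O(j^{-3/4}).
\end{equation}
We claim that, for large $j$, \eqref{e-U} holds for all $k\ge j$ with constants
independent of $j$ and of the starting point. All constants in this paragraph
are uniform in this sense. We first show by induction that
\begin{equation}\label{e-ind}
 \|u_i\|^2\le(2/\sigma)\,i^{-1/2},\qquad i\ge j .
\end{equation}

The bound holds for $i=j$. Suppose it holds for $j\le i\le k$. If the
constraint $B$ is ignored, each projection in iteration $i$ subtracts a vector
$t(Ax'-b)$ from $\nabla\phi$ at the current iterate. Here $x'$ is $x_i$ or
$\bar x_i$ in EG, and $z_i$ or $2x_{i+1}-x_i$ in the original notation for
PDHG. If $x'=x^\star+O(i^{-1/4})$, then $D_i(Ax'-b)=O(i^{-1/4})$. The
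unconstrained minimizer then exists, its scaled step is $O(i^{-1/4})$, and it
lies within $O(i^{-1/4})$ of $x^\star$, hence in $\intr B$. Applying this to
the two projections in turn shows that both are unconstrained, that
$e_i=O(i^{-1/2})$, and that $\epsilon_{i+1}=O(i^{-1/4})$.

By \eqref{e-Z}, \eqref{e-Zterms}, and~\eqref{e-start}, we have
$\rho_i=O(i^{-3/4})$ for $j\le i\le k+1$. The estimates of
Appendix~\ref{s-one} hold uniformly, with $\nu_i=0$. So~\eqref{e-Vrec} holds
for $j\le i\le k$ with error $O(i^{-7/4})$, and~\eqref{e-rec} gives
$\sqrt{k+1}\,V_{k+1}\le\frac12+O(j^{-1/4})$. On the other hand,
$\frac\sigma2\|u_{k+1}\|^2\le V_{k+1}+O(k^{-3/4})$ by \eqref{e-h}
and~\eqref{e-V}. This proves~\eqref{e-ind} for $i=k+1$ if $j$ is large.

Thus~\eqref{e-basic} holds uniformly for $k\ge j$. The derivation
of~\eqref{e-U} from~\eqref{e-basic} used only estimates for one iteration and
the recursions for $\Phi_k$ and $\eta_k$, whose initial values are bounded
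in~\eqref{e-start}. This proves the claim.

\paragraph{Lower bound}
Let $\pi_k=\prod_{i=j}^{k-1}(1-\lambda_{\max}/i)$. This product is of exact
order $(j/k)^{\lambda_{\max}}$, uniformly in $j$. Since $\lambda_{\max}<3/4$,
the first inequality in~\eqref{e-U} gives
\[
 \frac{U_k}{\pi_k}\ge U_j-O\Big(\sum_{i\ge j}i^{-7/4}(i/j)^{\lambda_{\max}}\Big)
 =\tfrac12j^{-1/2}-O(j^{-3/4}).
\]
Fix any $j$ large enough that the right-hand side is positive. Then
$\alpha_k+\beta_k\ge ck^{-\lambda_{\max}}$ for large $k$.

Now sum~\eqref{e-equi} over $k+j\le i<2k+j$, which is the range in the theorem
in the present numbering. Since $W_i=O(i^{-3/4})$, we get
$\sum_i(\beta_i-\alpha_i)/i=O(k^{-3/4})$. Therefore
$\sum_i\alpha_i/i\ge ck^{-\lambda_{\max}}$. Part~(b) follows, because
$\|x_i-x^\star\|^2\ge c\alpha_i$ and, by \eqref{e-qbounds} and~\eqref{e-sk},
$q(x_i)\ge c\alpha_i-O(i^{-3/2})$.

\subsection{Proof of Theorem~\ref{t-avg}}\label{s-p-avg}
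Summing~\eqref{e-energy} and using Lemma~\ref{l-bdd} gives
$T_k\ip{s^\star}{\xavg_{0,k}}=r\log k+O(1)$. By~\eqref{e-y}, the slack of
$\xavg_{0,k}$ is $((Y_k,0)+O(1))/T_k$. Since $Y_k\succ0$ and
$\ip{Y_k}{X^\star}=\tr Y_{k,11}$ is bounded, the maximum in~\eqref{e-q} lies
between $0$ and $O(1/T_k)$. This proves the first statement.

For large $k$ and $k/2\le j\le k-k^{3/4}$, the slack of $\xavg_{j,k}$ is
$s=(y_k-y_j)/(T_k-T_j)$. Since $y_i=D_i^{-1}v_i-\nabla\psi(\tilde x_i)$ and
$v_i=O(i^{-1/4})$,
\[
 P_0(y_k-y_j)=O(k^{-1/4}),\qquad P_1(y_k-y_j)=O(k^{1/4}).
\]
Hence $P_0s=O(1/k)$ and $P_1s=O(k^{-1/2})$. Moreover,
$\ip{s^\star}{\bar x_i}=O(1/k)$ for $j\le i<k$. The second statement now
follows from~\eqref{e-qbounds}.

\end{document}
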